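# On Sharing the Cost of Fairness and Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

To equalize an error rate between two groups while keeping risk scores calibrated, a post-processing method must discard information about one group. The standard method withholds randomly chosen predictions and is optimal in aggregate error. We ask how evenly this loss can be shared among individuals. We show that, for every score distribution and every feasible target, one calibrated post-processing is nearly best for all worst-off fractions at once. Each such fraction loses at most $17/8$ times what it would lose under a method tailored to that fraction. The factor does not depend on the number of classes and cannot be lowered below $1.69$. For binary scores with a density, the Gini coefficient of the losses tends to $0$ as the disparity shrinks, whereas under withholding it tends to $1$. Histogram binning achieves exact parity with a factor of $16$, and randomizes only to split ties.

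## 1 Introduction

Risk scores in lending, medicine and criminal justice are commonly expected to be calibrated within each demographic group. They are also expected to have similar error rates across groups. Outside degenerate cases, calibration rules out equalizing both false-positive and false-negative rates [6, 15]. Pleiss, Raghavan, Wu, Kleinberg and Weinberger [21] characterized when one weighted combination of these rates can be equalized. Their algorithm selects members of the lower-cost group at random and replaces their scores with the group's base rate. They proved that no method satisfying the same constraints has smaller generalized error rates.

They also raised two objections to this solution. It makes one group worse off, and it places the whole loss on a random subset of that group. The first objection applies to every solution in their model. They left the second for future work.

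Aggregate error rates cannot address the second objection, because all calibrated classifiers with the required cost have the same rates. Nor can we simply move every score a little toward the base rate, since that breaks calibration. A score can change only by being pooled with other scores, so the ways of sharing the loss depend on the whole score distribution. Moreover, the method that best protects the worst-off individual can differ from the one that best protects the worst-off tenth.

We show that these goals are always nearly compatible. The solution is a kind of stable matching, in which each individual seeks the largest score change below a common cap. Stability implies near-optimality for every worst-off fraction, up to a universal factor. Measured in score changes rather than losses, the best such factor lies between $1.3$ and $1.46$. For binary classification we compute the solution by convex programming. We also show that an order-preserving solution exists with a larger constant. Random withholding is not within any constant factor.

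## 2 Related Work

**Calibration and error rates.** The closest work is [21], whose model we adopt. Reich and Vijaykumar [22] find accurate calibrated scores whose thresholded decisions have equal error rates. Canetti et al. [5] and Benger and Ligett [4] derive fair decisions from calibrated scores. Elzayn and Goldin [9] relate unfairness to accuracy through an identity, and Garg et al. [11] use the variance of a calibrated score to measure its information. These works study aggregate quantities. To our knowledge, no earlier method guarantees a near-optimal distribution of individual losses under calibration and cost parity.

**Inequality within groups.** Speicher et al. [24] observe that reducing unfairness between groups can increase it within groups. Long et al. [18] show that fairness interventions can make individual predictions more arbitrary. Okati et al. [20] study a different within-group requirement, monotonicity. Randomness can often be removed while preserving finitely many expectations [8], and Noarov and Roth [19] obtain optimal deterministic multicalibration. However, derandomizing the choice of whom to withhold leaves the loss concentrated on the withheld individuals.

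**Simultaneous approximation.** Our benchmark is approximate majorization, as used in resource allocation and scheduling [2, 12, 17]. For general convex allocation problems, the best simultaneous factor can be logarithmic [12]. Our proofs use Scarf's lemma [23], following its application to fractional stable matching [1], and mean-shift windows [10]. Finite exchange arguments and linear correction terms are familiar from martingale transport [3], and pooling in pairs is familiar from persuasion [14].

## 3 Problem Setup

Let $h_1,h_2$ be calibrated classifiers for groups $G_1,G_2$. Following [21], the generalized error rates within a group are
$$c_{fp}(h)=\mathbb E[h(\mathbf x)\mid y=0],\qquad c_{fn}(h)=\mathbb E[1-h(\mathbf x)\mid y=1].$$
The cost for $G_t$ is $g_t=a_tc_{fp}+b_tc_{fn}$, where $a_t,b_t\ge0$ are not both zero. We assume that $g_1(h_1)>g_2(h_2)$ and that $h_1$ cannot be improved. All probabilities below refer to $G_2$.

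Write $P=h_2(\mathbf x)$ and $\mu=\mathbb EP\in(0,1)$. A *post-processing* $Q$ is generated from $P$ and independent randomness. It is calibrated exactly when $\mathbb E[P\mid Q]=Q$. In that case $c_{fp}=\mathbb E[Q(1-Q)]/(1-\mu)$ and $c_{fn}=\mathbb E[Q(1-Q)]/\mu$ [15, 21]. Hence
$$g_2(Q)-g_2(P)=\Big(\frac{a_2}{1-\mu}+\frac{b_2}{\mu}\Big)\,\mathbb E(P-Q)^2. \tag{1}$$
Whatever the cost function, parity therefore prescribes a value $\varepsilon$ for $\mathbb E(P-Q)^2$. We assume the feasibility condition of [21], which is $0<\varepsilon\le\operatorname{Var}P$.

**Definition 1.** Under a calibrated post-processing $Q$, an individual's *displacement* is $|P-Q|$ and their *burden* is $B=|P-Q|^2$. The *loss* is $\mathbb EB$. We call $Q$ a *repair* if its loss is $\varepsilon$.

The burden is the expected excess Brier loss from reporting $Q$ when the risk is $P$. It is also twice the decision regret, averaged over a uniform threshold. Withholding is the repair that outputs $\mu$ with probability $\alpha=\varepsilon/\operatorname{Var}P$ and outputs $P$ otherwise.

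The burden carried by the worst-off fraction $\beta$ of the group is
$$T_\beta(B)=\min_{\tau\ge0}\big\{\beta\tau+\mathbb E(B-\tau)_+\big\}. \tag{2}$$
This is the integral of the top $\beta$ quantiles of $B$, so these values determine its Lorenz curve. As $\beta\to0$, the ratio $T_\beta(B)/\beta$ tends to the essential supremum of $B$.

**Definition 2.** A repair with burden $B$ is *$C$-equitable* if $T_\beta(B)\le C\,T_\beta(B')$ for every $\beta\in(0,1]$ and every repair with burden $B'$.

The competitor may depend on $\beta$, and burdens are measured after all randomness is realized. By the usual characterization of the increasing convex order, the definition implies $\mathbb E\varphi(B/C)\le\mathbb E\varphi(B')$ for every increasing convex $\varphi$. If $h_2$ is Bayes-optimal, every calibrated classifier on the same features satisfies $\mathbb E[P\mid Q]=Q$. The comparison then covers retrained classifiers as well.

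**More than two classes.** With $k$ classes, $P$ is a probability vector with mean $\mu$. Under calibrated post-processing, the cost $\sum_ib_i\mathbb E[1-P_i\mid y=i]$ increases by $\sum_i(b_i/\mu_i)\mathbb E(P_i-Q_i)^2$. After rescaling the coordinates, this is an expected squared Euclidean distance. We therefore allow $P$ to be any bounded random vector in $\mathbb R^k$, with $\operatorname{Var}P=\mathbb E|P-\mu|^2$.

### 3.1 Pools and Stability

A calibrated post-processing divides the population into pools and reports the mean of each pool. The total burden is fixed. Thus, to spare anyone a large displacement, we must make full use of the opportunities for small ones. The next definition says that no such opportunity remains. Let $\Gamma$ denote the support of the law of $(P,Q)$.

**Definition 3.** A *$\delta$-blocking coalition* consists of finitely many points $(p_i,q_i)\in\Gamma$ and a point $z\in\operatorname{conv}\{p_i\}$ such that
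$$|p_i-q_i|<|p_i-z|<\delta\quad\text{for all }i.$$
A calibrated post-processing is *$\delta$-stable* if its displacements are at most $\delta$ and it has no $\delta$-blocking coalition.

## 4 Sharing the Cost of Parity

**Theorem 1 (Equitable repair).** *For every bounded random vector $P$ in $\mathbb R^k$ and every $0<\varepsilon\le\operatorname{Var}P$, there is a $17/8$-equitable repair.*

In Section S1 we show that some mixture of two $\delta$-stable post-processings has loss exactly $\varepsilon$. In Section S2 we show that every such mixture is $17/8$-equitable. Intuitively, stability limits the loss that a competitor can collect through small displacements. The competitor must collect the rest through large ones.

In the binary case we can say more. The Gini coefficient of $B$ is $1-\mathbb E\min(B,\tilde B)/\varepsilon$, where $\tilde B$ is an independent copy of $B$. If $P$ has a density $f$, extended by zero to $\mathbb R$, put
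$$\omega=\sup_{0<\ell\le3\sqrt\varepsilon}\ \frac12\int|f(p+\ell)-f(p)|\,dp .$$

**Theorem 2 (Vanishing inequality).** *For $P\in[0,1]$, the repair in Theorem 1 can be chosen to minimize the largest burden exactly. If $P$ has a density and $\omega\le1/2$, its burdens are at most $\varepsilon/(1-\omega)$ and their Gini coefficient is at most $\omega$. Under withholding, the Gini coefficient is at least $1-\alpha$.*

(Proof in Section S3.) Translation is continuous in $L^1$, so $\omega\to0$ as $\varepsilon\to0$ for every density. For densities of bounded variation, $\omega=O(\sqrt\varepsilon)$. The two methods have identical generalized error rates, yet their Gini coefficients tend to opposite extremes.

**An Algorithm.** Suppose that the scores $p_1,\dots,p_n\in[0,1]$ have masses $\nu_1,\dots,\nu_n$, and let $\ell_{ij}=|p_i-p_j|$. For each pair we pool mass $m_{ij}\ge0$ from $p_i$ with mass $m_{ji}\ge0$ from $p_j$. Unassigned individuals keep their scores. With $0/0=0$, define
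$$\Lambda(\delta)=\max\ \sum_{i<j}\ell_{ij}^2\frac{m_{ij}m_{ji}}{m_{ij}+m_{ji}}
\quad\text{s.t.}\quad \sum_{j\ne i}m_{ij}\le\nu_i,\quad \ell_{ij}m_{ji}\le\delta(m_{ij}+m_{ji}). \tag{3}$$
The objective is the loss, and it is concave. The constraints are linear, and the second family caps displacements at $\delta$.

> **Algorithm 1: Cost parity by capped pooling**
>
> **Input:** scores $p_i$, masses $\nu_i$, target $\varepsilon$, tolerance $\eta\in(0,1)$.
>
> 1. Set $\delta_0=\sqrt\varepsilon$ and $\delta_1=1$.
> 2. Bisect, maintaining $\Lambda(\delta_0)\le\varepsilon\le\Lambda(\delta_1)$, until $\delta_1\le(1+\eta)\delta_0$.
> 3. Return a mixture of the optimizers of (3) at $\delta_0$ and $\delta_1$ that has loss $\varepsilon$.

**Theorem 3.** *Algorithm 1 solves $O(\log(1/(\eta\varepsilon)))$ convex programs of size $O(n^2)$ and returns a $\frac{17}{8}(1+\eta)^2$-equitable repair.*

(Proof in Section S3.) The tolerance affects neither calibration nor parity.

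**Parity Without a Lottery.** Algorithm 1 is randomized and may reverse the order of nearby scores. Call a calibrated post-processing a *binning* if it has finitely many outputs and $p<p'$ implies $q\le q'$ for all $(p,q),(p',q')\in\Gamma$. This is histogram binning [25], where individuals exactly on a boundary may be split between bins. If $P$ has no atoms, a binning is deterministic.

**Theorem 4 (Equitable binning).** *For every $P\in[0,1]$ and every $0<\varepsilon\le\operatorname{Var}P$, some binning is a $16$-equitable repair.*

(Proof in Section S4.) The binning moves nobody by more than some $s>0$, and its distinct outputs are at least $s$ apart. We show that any repair with these two properties is $16$-equitable.

**Impossibility of Exact Equity.** A constant greater than $1$ is necessary in Theorem 1, and restricting to binnings increases the necessary constant. Also, coarse scores can force every repair to be unequal.

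**Theorem 5 (Limits).**

1. *For some binary classifier with five score values and some feasible $\varepsilon$, no repair is $C$-equitable for any $C<1.69$.*
2. *Let $P$ be uniform on $[0,1]$ and $\varepsilon=1/(16n^2)$, where $n$ is a positive integer. No binning is a $C$-equitable repair for $C<3$. Withholding is not $C$-equitable for $C<3/\alpha$.*
3. *Suppose that distinct scores are at least $\gamma$ apart and that $\beta=16\varepsilon/\gamma^2\le1$. Then every repair has $T_\beta(B)\ge\varepsilon/2$.*

(Proof in Section S5.)

## 5 A Worked Example

Let the scores in $G_2$ be uniform on $[0,1]$, so that $c_{fp}=1/3$. Suppose that parity requires raising this rate by $1/32$. By (1), $\varepsilon=1/64$. We compare three repairs by direct calculation.

- **Withholding** uses $\alpha=3/16$.
- **Binning** uses boundaries $x$ and $1-x$, where $x\approx0.226$ solves $2x^3+(1-2x)^3=3/16$. It has the two properties stated after Theorem 4.
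- **Capped pooling** raises the scores in $[0,\frac14)\cup[\frac12,\frac34)$ by $1/8$ and lowers all other scores by $1/8$.

| Repair | Largest displacement | Share of loss on the worst-off 10% | Gini coefficient |
|---|---|---|---|
| Withholding | 0.500 | 90% | 0.91 |
| Binning | 0.274 | 40% | 0.62 |
| Capped pooling | 0.125 | 10% | 0 |

All three are calibrated and occupy the same point in the false-positive/false-negative plane.

## 6 Discussion and Conclusion

The cost of calibrated parity can always be shared nearly as evenly as the score distribution permits, for all worst-off fractions at once. For binary scores with a density and a small disparity, it can be shared almost equally. For coarse scores and a small disparity, much of it must fall on a few people.

The first objection of [21] remains, since the group as a whole loses the same amount under every repair. Our guarantees assume exact calibration and a known score distribution. They concern squared displacement, and a decision maker with one fixed threshold may rank repairs differently. We give no efficient algorithm for Theorem 4 or for the multiclass case of Theorem 1. The best constants also remain open: they lie in $[1.69,\,2.125]$ for general repairs and in $[3,16]$ for binnings.

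---

# Supplementary Information

We identify a post-processing with the joint law of $(P,Q)$. Mixtures preserve calibration, and the loss is linear under mixtures. In particular, a post-processing with loss above $\varepsilon$ can be *thinned* to a repair by mixing it with $Q=P$. Translating or uniformly rescaling the scores does not affect equitability.

## S1 Existence of Stable Post-Processings

Laws on a compact set have weakly convergent subsequences [13]. We use this together with the following lemma.

**Lemma 6.** *Let calibrated pairs $(P_n,Q_n)$, supported in a fixed compact set, converge in law to $(P,Q)$. Then $Q$ is calibrated, the losses converge, and every point of $\Gamma$ is a limit of points of the supports $\Gamma_n$. If $Q_n$ is $\delta_n$-stable and $\delta_n\to\delta>0$, then $Q$ is $\delta$-stable.*

*Proof.* Calibration is equivalent to $\mathbb E[\phi(Q)(P-Q)]=0$ for all continuous $\phi$. This condition and the loss both pass to the limit. Every open neighborhood of a point of $\Gamma$ has positive probability for all large $n$, which proves the claim about supports. The displacement bound follows from that claim.

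Finally, suppose that the limit has a $\delta$-blocking coalition. Approximate its members by points of $\Gamma_n$ and keep the same convex weights. The inequalities in Definition 3 are strict, so this gives a $\delta_n$-blocking coalition for large $n$, a contradiction. ∎

We use Scarf's lemma in the following form [23; 7, Lemma 2.7].

> Let $A$ be a nonnegative matrix with no zero column, and let $\nu$ be a positive vector. Suppose that each row strictly orders the columns in which it is positive. Then there is $x\ge0$ with $Ax\le\nu$ such that every column $j$ has a row $i$ with these properties: $A_{ij}>0$; $(Ax)_i=\nu_i$; and row $i$ weakly prefers to $j$ every column $l$ with $A_{il}x_l>0$.

**Lemma 7.** *For every bounded $P$ and every $\delta>0$, there is a $\delta$-stable post-processing.*

*Proof.* Choose finitely supported laws $\nu_n$ on the support of $P$ that converge to the law of $P$. The rows of $A$ are the atoms of $\nu_n$. The columns are the probability vectors $\pi$ on these atoms, with entries in $\frac1n\mathbb Z$, whose mean $z_\pi$ satisfies $|p-z_\pi|<\delta$ whenever $\pi(p)>0$. Row $p$ prefers larger values of $|p-z_\pi|$, with ties broken arbitrarily.

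Take $x$ from Scarf's lemma. Every point mass is a column, so $Ax=\nu_n$. Placing mass $x_\pi\pi(p)$ on $(p,z_\pi)$ therefore defines a calibrated post-processing of $\nu_n$, with displacements below $\delta$. It has the following property:

(∗) For every column $\pi$, some $p$ with $\pi(p)>0$ satisfies $|p-q|\ge|p-z_\pi|$ for all $q$ with $(p,q)\in\Gamma_n$.

Take a subsequential limit. By Lemma 6, it is calibrated and has displacements at most $\delta$. Suppose that it has a $\delta$-blocking coalition. Approximate the members by points of $\Gamma_n$, and the convex weights by multiples of $1/n$. For large $n$ the strict inequalities persist, and we obtain a column that violates (∗). ∎

**Lemma 8.** *For some $\delta>0$, a mixture of two $\delta$-stable post-processings has loss $\varepsilon$.*

*Proof.* Let $D$ be the diameter of the support of $P$, and let $I=[\sqrt\varepsilon,D]$. Let $I_-$ be the set of $\delta\in I$ that admit a $\delta$-stable post-processing with loss at most $\varepsilon$. Define $I_+$ likewise, with loss at least $\varepsilon$. These sets are closed by Lemma 6, and they cover $I$ by Lemma 7.

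We have $\sqrt\varepsilon\in I_-$, since the loss of a $\delta$-stable post-processing is at most $\delta^2$. The constant output $\mu$ has loss $\operatorname{Var}P$. It has no blocking coalition, because $z=\sum_i\pi_ip_i$ implies $\sum_i\pi_i|p_i-z|^2\le\sum_i\pi_i|p_i-\mu|^2$. Hence $D\in I_+$. Since $I$ is connected, some $\delta$ lies in both sets, and a mixture of the two corresponding post-processings has loss $\varepsilon$. ∎

## S2 Stability Implies Equity

For $0<r<1$, call $Q$ *$r$-centered* if for every $u\in\mathbb R^k$ there is $z\in\mathbb R^k$ such that
$$|p-z|\le|p-q|\quad\text{for all }(p,q)\in\Gamma\text{ with }|p-u|<1\text{ and }|p-q|^2<2r^2. \tag{S1}$$

**Lemma 9.** *If $Q$ has no $1$-blocking coalition, it is $r$-centered whenever $2r^2\le1$.*

*Proof.* Fix $u$. Condition (S1) asks for a common point of a family of compact balls, so it suffices to treat finitely many points $(p_i,q_i)$. Put $b_i=|p_i-q_i|^2<1$, and let $z$ minimize the coercive convex function
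$$\Phi(z)=\max_i\frac{|p_i-z|^2-b_i}{1-b_i}.$$
Then $\Phi(z)\le\Phi(u)<1$. At a minimizer, zero is a convex combination of the gradients of the terms attaining the maximum. Hence $z$ lies in the convex hull of the corresponding $p_i$. If $\Phi(z)>0$, these indices satisfy $b_i<|p_i-z|^2<1$ and form a $1$-blocking coalition. Therefore $\Phi(z)\le0$, as required. ∎

The next lemma compares a centered post-processing with an arbitrary competitor.

**Lemma 10.** *Let $Q$ be a finite mixture of $r$-centered post-processings, and let $K\ge\max\{2,1/(1-r)\}$. Then every calibrated post-processing $Q'$, with burden $B'$, satisfies*
$$\mathbb EB'-K\,\mathbb E(B'-r^2)_+\le\mathbb E\min(B,2r^2). \tag{S2}$$
*In particular, if $Q$ and $Q'$ have the same loss, then*
$$\mathbb E(B-2r^2)_+\le K\,\mathbb E(B'-r^2)_+. \tag{S3}$$

*Proof.* The right side of (S2) is linear under mixtures, so we may assume that $Q$ is $r$-centered. Fix $u$, take $z$ from (S1), and put
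$$\zeta=z-u,\qquad d=|\zeta|,\qquad \lambda=(2-d/r)_+\,\zeta .$$
Then $|\lambda|=d(2-d/r)_+\le r$. For $x\in\mathbb R^k$ with $t=|x|$, define
$$F(x)=t^2-K(t^2-r^2)_+-\langle\lambda,x\rangle\ \le\ (t+r)\big[t-K(t-r)_+\big].$$
We establish three bounds.

(i) $F(x)\le2r^2$. This is immediate for $t\le r$. For $t>r$, the assumption $K\ge2$ gives $F(x)\le(t+r)(2r-t)\le2r^2$.

(ii) $F(x)\le0$ if $t\ge1$. In this case $K(t-r)\ge K(1-r)t\ge t$.

(iii) $F(x)\le|x-\zeta|^2$. Put $c=\min(2,d/r)$ and $v=\max(r,d/2)$, so that $2\zeta-\lambda=c\zeta$ and $d=cv$. Then
$$F(x)-|x-\zeta|^2=c\langle\zeta,x\rangle-d^2-K(t^2-r^2)_+\le c^2v(t-v)-K(t^2-r^2)_+ .$$
This is nonpositive if $t\le v$. If $t>v$, it is nonpositive because
$$c^2v(t-v)\le4v(t-v)\le2(t^2-v^2)\le K(t^2-r^2).$$

It follows that
$$F(p-u)\le\min(|p-q|^2,\,2r^2)\quad\text{for all }(p,q)\in\Gamma. \tag{S4}$$
Indeed, use (i) if $|p-q|^2\ge2r^2$, and (ii) if $|p-u|\ge1$. In the remaining case, (iii) and (S1) give $F(p-u)\le|p-z|^2\le|p-q|^2$.

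Now generate $Q$ and $Q'$ independently given $P$, and condition on $Q'=u$. For almost every $u$, the pair $(P,Q)$ lies in $\Gamma$ almost surely, and $P-u$ has conditional mean zero. The term $\langle\lambda,P-u\rangle$ therefore vanishes in expectation, and (S4) gives
$$\mathbb E\big[B'-K(B'-r^2)_+\mid Q'=u\big]\le\mathbb E\big[\min(B,2r^2)\mid Q'=u\big].$$
Averaging over $u$ proves (S2). Inequality (S3) follows from $B-\min(B,2r^2)=(B-2r^2)_+$. ∎

**Lemma 11.** *Suppose that a repair is a mixture of a $\delta_0$-stable and a $\delta_1$-stable post-processing, where $0<\delta_0\le\delta_1$. Then it is $C$-equitable with $C=\frac{17}8(\delta_1/\delta_0)^2$.*

*Proof.* Rescale so that $\delta_0=1$. Then neither component has a $1$-blocking coalition, and $B\le\delta_1^2$. By (2) and continuity at $\tau=0$, it suffices to prove
$$\mathbb E(B/C-r^2)_+\le\mathbb E(B'-r^2)_+ \tag{S5}$$
for every $r>0$ and every competing repair. If $r^2\ge8/17$, the left side is zero.

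Otherwise $2r^2<1$, so Lemmas 9 and 10 give (S3) with $K=\max\{2,1/(1-r)\}$. We claim that
$$K\big(\tfrac8{17}b-r^2\big)_+\le(b-2r^2)_+\quad\text{for }b\in[0,1]. \tag{S6}$$
The left side vanishes for $b\le\frac{17}8r^2$, and both sides are affine beyond that point. It is thus enough to check $b=1$. For $K=2$, the inequality reduces to $16/17\le1$. For $K=1/(1-r)$, it reduces to
$$2r^3-r^2-r+1\ge8/17 .$$
On $r\ge0$, this cubic is minimized at $r=(1+\sqrt7)/6$. Its value there is $(44-7\sqrt7)/54>0.471>8/17$, which proves (S6).

Applying (S6) to $b=B/\delta_1^2\le B$ gives $K(B/C-r^2)_+\le(B-2r^2)_+$. Taking expectations and using (S3) proves (S5). ∎

Theorem 1 follows from Lemmas 8 and 11.

## S3 Analysis of Algorithm 1 and the Gini Coefficient

**Lemma 12.** *For finitely supported $P\in[0,1]$, the value $\Lambda(\delta)$ is the largest loss of any calibrated post-processing with displacements at most $\delta$. Every optimizer of (3) is $\delta$-stable.*

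*Proof.* Every feasible point of (3) defines such a post-processing. Conversely, take such a post-processing, and let $\pi$ be the law of $P$ given $Q=q$. Put
$$c=\sum_j\pi_j(p_j-q)_+=\sum_i\pi_i(q-p_i)_+.$$
If $c>0$, then for each pair $p_i<q<p_j$ set
$$m_{ij}=\pi_i\pi_j(p_j-q)/c,\qquad m_{ji}=\pi_i\pi_j(q-p_i)/c .$$
Set all other variables to zero. These pools have mean $q$ and use all the mass of $\pi$ away from $q$. Averaging the variables over $q$ gives a feasible point of (3). By concavity, its objective is at least the original loss. This proves the first claim.

Now take an optimizer, treating pools with an empty side as unassigned mass. Suppose that it has a $\delta$-blocking coalition with mean $z$. The coalition contains members with scores $p_i<z<p_j$. Put $a=z-p_i$ and $b=p_j-z$. The current displacements $u,v$ of these members satisfy $u<a<\delta$ and $v<b<\delta$.

Move masses $tb$ and $ta$ of these members, respectively, into a new pool. Its mean is $z$. Update the means of the pools that they left. For small $t>0$, all displacements remain at most $\delta$. Indeed, a side that loses mass had displacement strictly below $\delta$, and the displacement of a side that loses no mass cannot increase.

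The derivative of a pool's loss with respect to the mass on one side is that side's squared displacement. The total loss therefore changes by
$$t\big[b(a^2-u^2)+a(b^2-v^2)\big]+O(t^2).$$
This is positive for small $t$, contradicting the first claim. ∎

**Proof of Theorem 3.** By Lemma 12, $\Lambda(\sqrt\varepsilon)\le\varepsilon\le\operatorname{Var}P=\Lambda(1)$, so the invariant holds initially. The bisection has stopped by the time its interval has length at most $\eta\sqrt\varepsilon$. Lemmas 11 and 12 give the guarantee. ∎

**Proof of Theorem 2.** By Lemma 6, some repair $Q^*$ attains the least possible largest displacement $\delta^*\ge\sqrt\varepsilon$.

First let $P$ have finite support. Then $\Lambda(\delta^*)\ge\varepsilon$, and thinning shows that $\Lambda(\delta)<\varepsilon$ for $\delta<\delta^*$. Take an optimizer of (3) at $\delta^*$ and a subsequential limit of optimizers as $\delta\uparrow\delta^*$. Both are $\delta^*$-stable by Lemmas 6 and 12, and some mixture of them has loss $\varepsilon$.

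For general $P$, let $P_n$ be its conditional mean on a partition into intervals of length $1/n$. Then $\mathbb E[P_n\mid Q^*]$ is calibrated for $P_n$. It has displacements at most $\delta^*+2/n$ and loss $\varepsilon_n\to\varepsilon$. By the finite case, there is a mixture of two $\delta_n$-stable post-processings of $P_n$ with loss $\varepsilon_n$, where $\sqrt{\varepsilon_n}\le\delta_n\le\delta^*+2/n$.

Take subsequential limits of $\delta_n$, the two components and the mixing weight. By Lemma 6, we obtain a repair that is a mixture of two $\delta$-stable post-processings with $\delta\le\delta^*$. It minimizes the largest burden, and it is $17/8$-equitable by Lemma 11.

Now suppose that $P$ has density $f$ and $\omega\le1/2$. Put $\ell=2\sqrt{\varepsilon/(1-\omega)}<3\sqrt\varepsilon$. For each $p$, pool density $\frac12\min\{f(p),f(p+\ell)\}$ from $p$ with the same amount from $p+\ell$. This uses at most the available mass. It moves a fraction at least $1-\omega$ of the population by exactly $\ell/2$, so its loss is at least $\varepsilon$. Thinning gives $(\delta^*)^2\le\varepsilon/(1-\omega)$. Since $\min(B,\tilde B)\ge B\tilde B/(\delta^*)^2$, the Gini coefficient is at most $1-\varepsilon/(\delta^*)^2\le\omega$.

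Under withholding, $\mathbb E\min(B,\tilde B)\le\mathbb EB\cdot\Pr[\tilde B>0]\le\alpha\varepsilon$, which proves the last claim. ∎

## S4 Proof of Theorem 4

Call a post-processing *$s$-separated* if its displacements are at most $s$ and its distinct outputs are at least $s$ apart.

We use the Poincaré–Miranda theorem [16]. Suppose that $R_1,\dots,R_m$ are continuous on a box in $\mathbb R^m$, and that each $R_i$ is nonpositive on the lower face of coordinate $i$ and nonnegative on its upper face. Then the $R_i$ have a common zero.

**Lemma 13.** *For every $P\in[0,1]$ and $0<\varepsilon\le\operatorname{Var}P$, there is an $s$-separated binning with loss $\varepsilon$, for some $s\in[\sqrt\varepsilon,1]$.*

*Proof.* First suppose that the law $\nu$ of $P$ has no atoms. Take a complete binary tree with levels $0,\dots,N$, where $N\ge1/\sqrt\varepsilon$. The variables are $s\in[\sqrt\varepsilon,1]$ and one number $\theta_v\in[0,1]$ for each node $v$.

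Assign the interval $[0,1]$ to the root. A node $v$ with interval $[a,b]$ has center and window
$$z_v=a+\theta_v(b-a),\qquad W_v=[a',b']=[a,b]\cap[z_v-s,\,z_v+s].$$
Its children receive the intervals $[a,a']$ and $[b',b]$, which may be single points. Each has length at most $(b-a-s)_+$. The intervals at level $N$ are therefore single points, and the windows partition $[0,1]$ up to endpoints. Define
$$R_v=\int_{W_v}(z_v-p)\,d\nu(p),\qquad R_*=\sum_v\int_{W_v}(p-z_v)^2\,d\nu(p)-\varepsilon .$$
These functions are continuous because $\nu$ has no atoms. They have the following signs.

- If $\theta_v=0$ then $R_v\le0$, and if $\theta_v=1$ then $R_v\ge0$.
- If $s=\sqrt\varepsilon$, every integrand in $R_*$ is at most $\varepsilon$, so $R_*\le0$.
- If $s=1$, the root's window is $[0,1]$, so $R_*\ge\operatorname{Var}P-\varepsilon\ge0$.

At a common zero, reporting $z_v$ on $W_v$ is a calibrated binning with loss $\varepsilon$ and displacements at most $s$. Every descendant of $v$ whose interval has positive length lies in $(-\infty,z_v-s]$ or $[z_v+s,\infty)$, according to its side. Applying this at the lowest common ancestor of two nodes shows that distinct outputs are at least $s$ apart.

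For general $P$, let $P_n=(1-1/n)P+U/n$, with $U$ independent and uniform on $[0,1]$. Apply the first case to $P_n$ with target $\min(\varepsilon,\operatorname{Var}P_n)$, and take subsequential limits of the laws and of $s$. By Lemma 6, the limit is a repair whose support points are limits of support points. It therefore inherits the displacement bound, the separation and the order condition. Separation makes its set of outputs finite. ∎

**Lemma 14.** *Every $s$-separated repair of a real-valued score is $16$-equitable.*

*Proof.* Rescale so that $s=4$. Fix $u$, and take $(p,q),(p',q')\in\Gamma$ with $|p-u|<1$ and $|p'-u|<1$. We claim that
$$|p-q|+|p'-q'|\ge|p-p'| .$$
If $q=q'$, this is the triangle inequality. Otherwise the left side is at least $4-|p-p'|$, which exceeds $|p-p'|$. Thus the compact intervals with centers $p$ and radii $|p-q|$ intersect pairwise, so they have a common point. Hence $Q$ is $r$-centered for every $r\in(0,1)$.

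For such $r$, Lemma 10 applies with $K=2/(1-r^2)$. On $[0,16]$ we have
$$K(b/16-r^2)_+\le(b-2r^2)_+ .$$
As in (S6), it suffices to check $b=16$, where the inequality reads $2\le16-2r^2$. Together with (S3), this proves (S5) with $C=16$. For $r\ge1$, the left side of (S5) is zero. The lemma now follows from (2). ∎

Theorem 4 follows from Lemmas 13 and 14.

## S5 Proof of Theorem 5

**Part 1.** Take the following distribution, mapped affinely into $[0,1]$. We calculate in the displayed coordinates and measure mass in units of $1/84$.

| Score | $-1$ | $1$ | $5$ | $20$ | $33$ |
|---|---|---|---|---|---|
| Mass | 43 | 38 | 1 | 1 | 1 |

The first three scores have mean $0$. Pooling them gives loss $43+38+25=106$ and largest displacement $5$. Let this loss be the target, and suppose that $Q$ is $C$-equitable with $C<1.69$.

Letting $\beta\to0$ shows that the displacements of $Q$ are at most $5\sqrt C<6.5$. So $Q$ never pools scores that are $13$ or more apart. It leaves $20$ and $33$ unchanged, and its loss is $106$ minus the integral of $Q^2$ over the first three scores. To meet the target, it must output $0$ on those scores. Its worst-off unit of mass therefore carries burden $25$.

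Now form a competitor from three pools.

- Pool the unit at $5$ with one unit from $-1$. The burdens equal $9$ and the loss is $18$.
- Pool the remaining $42$ units at $-1$ with the $38$ units at $1$. The burdens are below $9$ and the loss is $79.8$.
- With $\Delta=8.2$, pool $\Delta/39$ units from $20$ with $\Delta/130$ units from $33$. The mean is $23$, the burdens are $9$ and $100$, and the loss is $\Delta$.

The total loss is $106$. By (2) with $\tau=9$, the worst-off unit carries burden at most $9+91\Delta/130=14.74$. Since $25/14.74>1.69$, this is a contradiction.

**Part 2.** Divide $[0,1]$ into $n$ equal blocks. In each block, pool each point of the left half with its translate by $1/(2n)$. Every burden equals $1/(16n^2)=\varepsilon$. A $C$-equitable repair must therefore have largest burden at most $C\varepsilon$.

A binning with bin lengths $\ell_i$ and loss $\varepsilon$ satisfies $\varepsilon=\sum_i\ell_i^3/12\le\max_i\ell_i^2/12$. Its largest burden is $\max_i\ell_i^2/4\ge3\varepsilon$. Under withholding, $\alpha=12\varepsilon$ and the largest burden is $1/4=(3/\alpha)\varepsilon$.

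**Part 3.** The identity $Q=P$ has no $(\gamma/2)$-blocking coalition. All members of such a coalition would have the same score, which would then equal $z$. Rescale $\gamma/2$ to $1$, and apply Lemma 9 and (S2) to the identity, with $r=1/2$ and $K=2$. In the original units, the burden $B'$ of any repair satisfies
$$\varepsilon\le2\,\mathbb E(B'-\gamma^2/16)_+ .$$
The individuals with $B'>\gamma^2/16$ thus carry at least half of the loss. By Markov's inequality, they make up at most a $16\varepsilon/\gamma^2$ fraction of the group. ∎
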